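\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Decoding of Hyperdimensional Set Representations\\ in Dimension $O(s^{4/3}\log m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hyperdimensional (HD) computing stores a set as a sum of codewords and tests membership by thresholding a similarity. Thomas, Dasgupta, and Rosing showed that dimension $O(s^2\log m)$ suffices to decode every set of at most $s$ symbols from an alphabet of size $m$. For the dot product, the exponent $2$ is now known to be optimal. We reduce the dimension to $O(s^{4/3}\log m)$ using a different similarity which, like the dot product, is a sum of one term per coordinate. Bundling remains element-wise addition, and coordinates are integers of $O(\log s\log m)$ bits. We also determine, up to polylogarithmic factors, how far a coordinate-wise similarity must depart from linearity to reach each dimension between these two bounds.
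\end{abstract}

\section{Introduction}

Hyperdimensional (HD) computing represents symbols by long vectors and processes them with operations that treat each coordinate separately (Kanerva, 2009). A set is stored by adding the codewords of its members. To answer a membership query, each coordinate produces a number, the numbers are added, and the total is compared with a threshold. No coordinate consults any other and nothing is iterated, which makes the scheme well suited to parallel hardware.

The basic guarantee for this scheme is the exact decoding theorem of Thomas, Dasgupta, and Rosing (2021, Theorems 2 and 5). For an alphabet of size $m$, a random codebook of dimension $d=O(s^2\log m)$ decodes \emph{every} set of at most $s$ symbols. A uniform guarantee of this kind is needed when the stored set may depend on the codebook. Those authors identify the quadratic dependence on $s$ as a significant limitation, and they avoid it only by giving up uniformity. Garg, Kleinberg, and Peng (2026) have since shown that, for large alphabets, any decoder that thresholds a linear function of the sum needs $d=\Omega(s^2\log(m/s)/\log s)$.

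The architecture, however, does not require the contribution of a coordinate to be linear in its value. This leads to three questions:
\begin{enumerate}
\itemsep0em
\item Can a coordinate-wise similarity decode every set in substantially fewer than $s^2$ dimensions?
\item Can it be evaluated efficiently, and does it tolerate noise?
\item How much nonlinearity and precision does such a saving require?
\end{enumerate}
Our main result answers the first question: dimension $O(s^{4/3}\log m)$ suffices, with $O(\log s\log m)$ bits per coordinate (Corollary~\ref{cor:main}). When $\log m=s^{o(1)}$ this saves a factor $s^{2/3-o(1)}$, both in dimension and in total bits, over every linear decoder. Section~\ref{sec:upper} also answers the second question. For the third, we show that the best dimension for similarities within distance $W$ of linear is $s^2/W^2$ up to polylogarithmic factors, for all $1\le W\le s^{1/3}$. We further show that the exponent $4/3$ is optimal for a class of decoders that contains ours and places no limit on $W$. We do not prove it optimal for all coordinate-wise decoders.

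\section{Coordinate-Wise Decoding in HD Computing}

Let $\A=\{1,\dots,m\}$ be the alphabet and let $2\le s\le m$. A codebook is a map $\phi:\A\to\Z^d$, and a set $S\subseteq\A$ is encoded by its \emph{bundle} $\phi(S)=\sum_{a\in S}\phi(a)$. Sets have no repeated elements. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{definition}
\textbf{Coordinate-Wise Decoder}. A coordinate-wise decoder assigns to each $a\in\A$ a score
\[
F_a(y)=\sum_{i=1}^d f_{a,i}(y_i),\qquad f_{a,i}:\Z\to\R,
\]
and declares $a\in S$ when $F_a(\phi(S))\ge 1/2$. It is \emph{separating} if, whenever $|S|\le s$, this score is at least $3/4$ for $a\in S$ and at most $1/4$ for $a\notin S$. It is \emph{accurate} if moreover $|F_a(\phi(S))-\one(a\in S)|\le 1/4$ for all such $S$ and all $a$.
\end{definition}

Any threshold rule that decodes all these sets correctly becomes separating after an affine rescaling. Precision must be counted along with dimension, since a single integer of $O(s\log m)$ bits could hold the entire set.

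Following Thomas et al.\ (2021), call a codebook $u$ with codewords of common length $L$ \emph{$\mu$-incoherent} if the cross-talk
\[
g(a,b)=\langle u(a),u(b)\rangle/L^2
\]
satisfies $|g(a,b)|\le\mu$ for all $a\ne b$. Their theorem uses the score $\langle u(a),y\rangle/L^2$, whose error is at most $\mu s$. It therefore decodes exactly when $\mu s<1/2$. For codewords drawn independently and uniformly from $\{\pm1\}^{d_0}$, Hoeffding's inequality and the union bound give
\begin{equation}\label{eq:hoeffding}
\PP(u\text{ is not $\mu$-incoherent})\le m^2\exp(-\mu^2d_0/2).
\end{equation}
Taking $\mu$ of order $1/s$ yields the quadratic bound.

\section{Encoding and Decoding Sets}\label{sec:upper}

We will replace the condition $\mu s<1/2$ by $\mu\lambda<1/2$, where $\lambda$ can be far smaller than $s$. To do so we append a sparse block to an incoherent codebook. A coordinate of this block that is touched by few members of $S$ can identify them, and can then cancel a share of their cross-talk with the query. Thus even coordinates on which the query's own codeword is zero take part in decoding it.

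\subsection{Sparse Codewords}

Fix an integer $1\le t\le s$ and a prime $p\in(m,2m]$. The \emph{tag} of a symbol is the integer
\[
\tau(a)=\sum_{k=0}^{t}(a^k\bmod p)\,(sp)^k ,
\]
and we write $\tau(T)=\sum_{a\in T}\tau(a)$. The following use of power sums is standard (see Eppstein \& Goodrich, 2011).

\begin{lemma}\label{lem:tags}
There is a map $R$ from $\Z$ to subsets of $\A$ of size at most $t$ such that $R(\tau(T))=T$ if $|T|\le t$, and $R(\tau(T))=\emptyset$ if $t<|T|\le s$. In both cases $0\le\tau(T)<(sp)^{t+1}$.
\end{lemma}
\begin{proof}
Adding at most $s$ tags causes no carries in base $sp$. The lowest digit of $\tau(T)$ is therefore $|T|$, and the other digits give the first $t$ power sums of $T$ modulo $p$. If $|T|\le t<p$, Newton's identities determine $\prod_{a\in T}(x-a)$ over $\mathbb F_p$, and hence $T$. Let $R(y)$ be the unique set of size at most $t$ with tag sum $y$ if there is one, and $\emptyset$ otherwise. The lowest digit prevents a larger set from being mistaken for such a set.
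\end{proof}

Let $u:\A\to\Z^{d_0}$ be $\mu$-incoherent and let $h_1,\dots,h_D:\A\to\{1,\dots,B\}$ be hash functions. The codeword $\phi(a)$ consists of the \emph{dense block} $u(a)$ and a \emph{sparse block} with entries
\[
\phi(a)_{jk}=\tau(a)\,\one(h_j(a)=k),\qquad 1\le j\le D,\quad 1\le k\le B.
\]
The dimension is $d=d_0+DB$. The quantity that takes the place of $s$ is the following.

\begin{definition}
\textbf{Overflow}. For $b\in S$, let $o_S(b)$ be the fraction of indices $j$ for which more than $t$ symbols $b'\in S$ satisfy $h_j(b')=h_j(b)$. The hash functions have overflow at most $\lambda$ if $\sum_{b\in S}o_S(b)\le\lambda$ for every $S$ of size at most $s$.
\end{definition}

\subsection{Exact Decoding of Sets}

Write $y_0$ for the dense block of $y$ and $y_{jk}$ for the entries of its sparse block. We use the score
\begin{equation}\label{eq:score}
F_a(y)=\frac{\langle u(a),y_0\rangle}{L^2}-\frac1D\sum_{j,k}\ \sum_{b\in R(y_{jk})\setminus\{a\}}g(a,b).
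\end{equation}
This is a coordinate-wise decoder. Every sparse coordinate applies the same function to the query $a$ and its own stored value.

\begin{theorem}\label{thm:decode}
If $u$ is $\mu$-incoherent and the overflow is at most $\lambda$, then for every $a\in\A$ and every $S$ of size at most $s$,
\[
|F_a(\phi(S))-\one(a\in S)|\le\mu\lambda .
\]
In particular, decoding is exact if $\mu\lambda<1/2$.
\end{theorem}
\begin{proof}
The first term of \eqref{eq:score} equals $\one(a\in S)+\sum_{b\in S\setminus\{a\}}g(a,b)$. By Lemma~\ref{lem:tags}, a symbol $b\in S$ lies in exactly $D(1-o_S(b))$ of the sets $R(y_{jk})$, and a symbol outside $S$ lies in none. Hence
\[
F_a(\phi(S))=\one(a\in S)+\sum_{b\in S\setminus\{a\}}o_S(b)\,g(a,b).
\]
The last sum has magnitude at most $\mu\lambda$.
\end{proof}

An adversary may overload all $D$ sparse coordinates of a chosen symbol, so that none of them reports it. The theorem is unaffected. The evidence that $a\in S$ comes from the dense block, and the sparse block only has to work on average over the members of $S$.

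\subsection{Random Codebooks}

We next show that random hash functions have small overflow on all sets at once.

\begin{lemma}\label{lem:overflow}
Let $K\ge1$, $\delta\in(0,1)$, $B=\lceil esK^{1/t}\rceil$ and $D=\lceil K\ln(2m/\delta)\rceil$. If the values $h_j(a)$ are independent and uniform, then with probability at least $1-\delta/2$ the overflow is at most $3s/K$.
\end{lemma}
\begin{proof}
The sum $\sum_{b\in S}o_S(b)$ cannot decrease when $S$ grows, so it is enough to consider $|S|=s$. Fix such a set. Let $N_j$ count the members of $S$ that $h_j$ places in a bucket with more than $t$ members, so that $\sum_{b\in S}o_S(b)=\frac1D\sum_jN_j$. Then
\[
e^{N_j}\le\sum_{(T_1,\dots,T_B)}\ \prod_{k=1}^B e^{|T_k|}\,\one(h_j(b)=k\text{ for all }b\in T_k),
\]
where the $T_k$ range over pairwise disjoint subsets of $S$, each empty or of size greater than $t$. Indeed, the tuple listing the overloaded buckets already contributes $e^{N_j}$. By disjointness, a term has expectation $\prod_k(e/B)^{|T_k|}$. Put $x=es/B\le K^{-1/t}\le1$. Dropping the disjointness constraint after taking expectations gives
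\[
\E e^{N_j}\le\Big(1+\sum_{l>t}\frac{x^l}{l!}\Big)^B\le\exp\big((e-2)Bx^{t+1}\big)=\exp\big(e(e-2)sx^t\big)\le e^{2s/K}.
\]
The $N_j$ are independent, so by Markov's inequality
\[
\PP\Big(\sum_jN_j>3sD/K\Big)\le e^{-sD/K}\le\big(\delta/(2m)\big)^s .
\]
A union bound over at most $m^s$ sets completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le t\le s$ be an integer, $1\le K\le s$ and $\delta\in(0,1)$. There is a random codebook of dimension
\[
d=O\Big(\Big(\frac{s^2}{K^2}+sK^{1+1/t}\Big)\ln\frac m\delta\Big)
\]
for which the decoder \eqref{eq:score} is accurate with probability at least $1-\delta$. Every coordinate of the bundle of at most $s$ symbols has $O(t\log m)$ bits.
\end{theorem}
\begin{proof}
Set $\mu=K/(12s)$ and $d_0=\lceil2\mu^{-2}\ln(2m^2/\delta)\rceil$, and draw each $u(a)$ uniformly from $\{\pm1\}^{d_0}$. Draw the hash functions as in Lemma~\ref{lem:overflow}. By that lemma and \eqref{eq:hoeffding}, with probability at least $1-\delta$ Theorem~\ref{thm:decode} applies with $\mu\lambda=1/4$. The dimension is $d_0+DB$, and the precision is given by Lemma~\ref{lem:tags}.
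\end{proof}

Balancing the sizes of the two blocks gives our main bound.

\begin{corollary}\label{cor:main}
With probability at least $1-\delta$, thresholding \eqref{eq:score} at $1/2$ decodes every set of at most $s$ symbols in dimension
\[
d=O\big(s^{4/3}\ln(m/\delta)\big),
\]
using $O(\log s\log m)$ bits per coordinate. More generally, for $1\le t\le s$, dimension $O(s^{4/3+2/(9t+3)}\ln(m/\delta))$ suffices with $O(t\log m)$ bits per coordinate.
\end{corollary}
\begin{proof}
For the first claim take $K=s^{1/3}$ and $t=\lceil\log_2s\rceil$, so that $K^{1/t}\le2$. For the second take $K=s^{t/(3t+1)}$.
\end{proof}

For example, when $t=1$ a sparse coordinate holds only a count and a sum of symbol indices, and the dimension is already $O(s^{3/2}\ln(m/\delta))$.

\medskip\noindent\textbf{Evaluating the Score}. The cross-talk $g(a,b)$ need not be tabulated if the dense block is the Reed--Solomon codebook of Kautz and Singleton (1964). Let $r=\lceil 3\ln m/(2\ln s)\rceil$ and let $q$ be the least prime exceeding $12rs^{2/3}$. Since $q^r>m$, the base-$q$ digits of the symbols define distinct polynomials $P_a$ of degree less than $r$ over $\mathbb F_q$. Let $u(a)\in\{0,1\}^{q^2}$ be the indicator of the graph of $P_a$. For $a\ne b$,
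\[
g(a,b)=\frac1q\deg\gcd(P_a-P_b,\ x^q-x)\le\frac{1}{12s^{2/3}},
\]
which is the incoherence required when $K=s^{1/3}$. The map $R$ is computed by Newton's identities, randomized root finding (Rabin, 1980), and a check of the tag sum. With $t=\lceil\log_2s\rceil$, each coordinate therefore evaluates its term in expected time polynomial in $\log m$. The dense block now has size $O(s^{4/3}(\log m/\log s)^2)$.

\subsection{Robustness to Noise}

As in Thomas et al.\ (2021), say that noise $\Delta$ added to the dense block is $\rho$-bounded if $|\langle u(a),\Delta\rangle|\le\rho$ for all $a$. Their Theorem 10 decodes when $\rho/L^2+\mu s<1/2$. The same replacement of $s$ by $\lambda$ applies here.

\begin{theorem}
In the setting of Theorem~\ref{thm:decode}, suppose the dense block receives $\rho$-bounded noise and $E$ sparse coordinates are overwritten by arbitrary integers. Decoding remains exact if
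\[
\frac{\rho}{L^2}+\mu\Big(\lambda+\frac{2tE}{D}\Big)<\frac12 .
\]
\end{theorem}
\begin{proof}
The first term of \eqref{eq:score} changes by at most $\rho/L^2$. A sparse coordinate contributes at most $t\mu/D$ in magnitude whatever it holds, so overwriting it changes the score by at most $2t\mu/D$.
\end{proof}

With the first choice of parameters in Corollary~\ref{cor:main}, the condition holds for $\rho\le L^2/8$ and $E\le s/2$.

\section{Limits of Coordinate-Wise Decoding}

We now ask which features of the construction are necessary. The results in this section hold for arbitrary integer codebooks, and the three theorems are proved in the appendix. Throughout, we split each term of a decoder into an affine part and a remainder:
\begin{equation}\label{eq:split}
f_{a,i}(y)=\alpha_{a,i}\,y+\gamma_{a,i}+\psi_{a,i}(y).
\end{equation}

\subsection{Dimension and Nonlinearity}

\begin{definition}
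\textbf{Nonlinearity}. A decoder has nonlinearity at most $W$ if it has a splitting \eqref{eq:split} with $\sum_i\sup_y|\psi_{a,i}(y)|\le W$ for every $a$.
\end{definition}

A dot product has nonlinearity zero. No smoothness is asked of the remainders, and for $W\ge1$ they are large enough to carry the entire signal.

\begin{theorem}\label{thm:tradeoff}
Let $m\ge s^3$ and $W,Q\ge1$, and put $\beta=\ln(2sQ+1)$. If a codebook with entries in $[-Q,Q]$ has a separating decoder of nonlinearity at most $W$, then
\[
d=\Omega\Big(\frac{s^2}{W^2\beta^8}\Big).
\]
\end{theorem}

\begin{corollary}
Let $m\ge s^3$ and $1\le W\le s^{1/3}$, and allow $O(\log s\log m)$ bits per coordinate as in Corollary~\ref{cor:main}. The least dimension admitting a separating decoder of nonlinearity at most $W$ is $s^2/W^2$, up to factors polynomial in $\log m$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:tradeoff} gives the lower bound. For $t=\lceil\log_2s\rceil$, the decoder of Theorem~\ref{thm:main} has nonlinearity at most $Bt\mu\le CtK$ for an absolute constant $C\ge1$. If $W\ge Ct$, take $K=W/(Ct)$. Otherwise use the dot product alone. In both cases $d=O(s^2W^{-2}\log^2s\log m)$.
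\end{proof}

Thus our construction is essentially optimal for its nonlinearity at every dimension from $s^2$ down to $s^{4/3}$.

\subsection{Saturating Decoders}

Our nonlinear terms vanish on overloaded coordinates. For decoders with this property, neither more nonlinearity nor more precision improves the exponent.

\begin{definition}
\textbf{Saturation}. A symbol $b$ \emph{touches} coordinate $i$ if $\phi(b)_i\ne0$. For an integer $t\ge1$, a decoder is $t$-saturating if it has a splitting \eqref{eq:split} in which $\psi_{a,i}(\phi(S)_i)=0$ whenever $|S|\le s$ and more than $t$ members of $S$ touch $i$.
\end{definition}

\begin{theorem}\label{thm:saturating}
If $m\ge s^3$, every codebook with an accurate $t$-saturating decoder has $d=\Omega((s/t)^{4/3})$.
\end{theorem}

The decoder that attains $O(s^{4/3}\log m)$ is accurate and $\lceil\log_2s\rceil$-saturating, so it is optimal in this class up to logarithmic factors.

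\subsection{Low-Precision Codewords}

\begin{theorem}\label{thm:binary}
Let $W\ge1$ and $m\ge s^3W^2$. Suppose that in each coordinate the codewords take at most $r$ distinct values. If there is an accurate decoder of nonlinearity at most $W$, then $d=\Omega(s^2/r)$.
\end{theorem}

In this regime binary codewords require quadratic dimension, and dimension $s^{2-\epsilon}$ requires at least $\epsilon\log_2s-O(1)$ bits per codeword entry. Some increase in precision over $\{\pm1\}$ codebooks is therefore unavoidable.

\subsection{Discussion and Comparison with Prior Work}

For dot-product decoding of all sets, the best upper bound we know is $O(s^2\min\{\log m,(\log m/\log s)^2\})$, from random and Reed--Solomon codebooks (Nelson, Nguyen, \& Woodruff, 2014; Thomas et al., 2021). Garg et al.\ (2026) nearly match it from below. Bloom filters that must be correct on every set face a similar lower bound (D'yachkov \& Rykov, 1982). The $O(s\log m)$ membership bounds of Thomas et al.\ (2021) and Clarkson, Ubaru, and Yang (2023) concern a set fixed before the codebook is drawn.

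Near-linear dimension is possible for all sets if one leaves the coordinate-wise architecture. Compressed sensing achieves it by processing the coordinates jointly (Cand\`es \& Tao, 2005; Berinde et al., 2008). The algebraic recovery methods for HD computing of Raviv (2024) and Deng and Raviv (2025) also process coordinates jointly. Alternatively, one can keep a simple decoder and let the encoding be a global function of the set (Buhrman et al., 2002; Bangachev et al., 2026), which gives up bundling by addition. To our knowledge, Corollary~\ref{cor:main} is the first uniform guarantee with exponent below $2$ that retains additive bundling, a single coordinate-wise score, and polylogarithmic precision.

The closest antecedent of our decoder is Theorem 5 of Nelson et al.\ (2014, arXiv version). They run a global sparse recovery algorithm and subtract its output before querying an incoherent sketch, in order to obtain a tail error bound. The idea of subtracting recovered items is theirs. Tagged buckets come from Eppstein and Goodrich (2011), and Lemma~\ref{lem:overflow} is an expansion estimate of the kind used in sparse recovery (Berinde et al., 2008). Our contribution is that the subtraction can be divided among coordinates that never communicate, and that the resulting partial cancellation lowers the exponent.

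Our lower bounds end with the standard trace estimate for perturbed identity matrices (see Alon, 2009); Garg et al.\ (2026) likewise argue through rank. The additional work lies in extracting a low-rank matrix from a nonlinear decoder. Background sets that mask individual symbols also appear in the attacks on cardinality sketches of Cohen et al.\ (2024).

\section{Conclusion}

The quadratic cost of exact decoding can be reduced without giving up additive bundling or coordinate-wise scoring. The main remaining question is whether the exponent $4/3$ is optimal for every coordinate-wise decoder of polylogarithmic precision. Our bounds do not exclude a better decoder that has nonlinearity well above $s^{1/3}$ and does not saturate. We also leave open the factor of $\log s$ between the known bounds for the dot product itself.

\section*{Appendix A. Proofs of the Lower Bounds}

Given a splitting \eqref{eq:split}, we write
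\[
v_{ab}=\sum_i\alpha_{a,i}\,\phi(b)_i,\qquad \Psi_a(y)=\sum_i\psi_{a,i}(y_i).
\]
The matrix $(v_{ab})$ has rank at most $d$, and for every $y\in\Z^d$,
\begin{equation}\label{eq:increment}
F_a(y+\phi(b))-F_a(y)=v_{ab}+\Psi_a(y+\phi(b))-\Psi_a(y).
\end{equation}

\subsection*{A.1 Two General Lemmas}

\begin{lemma}\label{lem:rank}
If a real $N\times N$ matrix $M$ has positive diagonal and $\sum_a\sum_{b\ne a}(M_{ab}/M_{aa})^2\le N^2\epsilon^2$, then $\operatorname{rank}M\ge(1/N+\epsilon^2)^{-1}$.
\end{lemma}
\begin{proof}
Divide each row by its diagonal entry to obtain $M'$, and use $(\operatorname{tr}M')^2\le\operatorname{rank}(M')\,\|M'\|_F^2$.
\end{proof}

The next lemma finds a random set at which a bounded function is nearly flat.

\begin{lemma}\label{lem:flat}
Let $P$ be a finite set, $n\ge2$ an integer and $W>0$. Let $G$ be a function on the subsets of $P$ of size at most $2n$, with $|G|\le W$. There is a random set $T\subseteq P$ with $|T|\le n$ such that, for every $C\subseteq P$ with $|C|\le n/2$,
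\[
|\E G(T\cup C)-\E G(T)|\le 4W|C|/n .
\]
\end{lemma}
\begin{proof}
Let $\eta=4W/n$. Consider the zero-sum game in which the maximizer picks $T^+\subseteq P$ and the minimizer picks $T^-\subseteq P$, each of size at most $n$, with payoff
\[
G(T^+\cup T^-)-\eta|T^+|+\eta|T^-|.
\]
By the minimax theorem there are optimal mixed strategies. Draw $T^+$ and $T^-$ independently from them and set $T=T^+\cup T^-$. A set of size greater than $n/2$ incurs a penalty greater than $2W$, so it is strictly dominated by $\emptyset$. Thus $|T^\pm|\le n/2$, and either player may deviate by adjoining $C$, at an extra penalty of at most $\eta|C|$. Optimality for the maximizer gives $\E G(T\cup C)\le\E G(T)+\eta|C|$. Optimality for the minimizer gives $\E G(T\cup C)\ge\E G(T)-\eta|C|$.
\end{proof}

We will repeatedly use that $\sum_b\PP(b\in T)^2\le\sum_b\PP(b\in T)\le n$. The two shorter proofs come first.

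\subsection*{A.2 Proof of Theorem~\ref{thm:saturating}}

\begin{proof}
Suppose $d\le c(s/t)^{4/3}$ for a small constant $c\le1$. Since $d\ge1$, the ratio $s/t$ is then large. Let $n=\lfloor s/3\rfloor$ and let $U_i$ be the set of symbols touching coordinate $i$. Say that a set $Z$ saturates $i$ if $|Z\cap U_i|>t$.

Starting from $Z=\emptyset$, repeatedly add a new symbol that touches more than $(t+1)d/n$ unsaturated coordinates, for as long as one exists. Each step increases $\sum_i\min(|Z\cap U_i|,t+1)$ by more than $(t+1)d/n$. This sum is at most $(t+1)d$, so the process ends with $|Z|<n$.

For each $i$ choose $C_i\subseteq U_i$ of size $\min(|U_i|,t+1)$. Call a symbol \emph{good} if it lies neither in $Z$ nor in any $C_i$. There are at least $m-n-(t+1)d\ge m/2$ good symbols. If a good symbol $b$ touches $i$, then $C_i\ne U_i$, so $|C_i|=t+1$. Let $C(b)$ be the union of the $C_i$ over the coordinates touched by $b$ and not saturated by $Z$. Then $Z\cup C(b)$ contains no good symbol and saturates every coordinate that $b$ touches. Moreover
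\[
|C(b)|\le\kappa:=(t+1)^2d/n=O(c\,t^{2/3}s^{1/3}),
\]
so $\kappa+1\le n/2$ when $c$ is small.

Suppose $S\supseteq Z\cup C(b)$, $b\notin S$ and $|S|<s$. Adding $b$ to $S$ changes only saturated coordinates, so it changes $F_a$ by exactly $v_{ab}$. Taking $S=Z\cup C(b)$ and using accuracy, we get $v_{aa}\ge1/2$ and $|v_{ab}|\le1/2$ for distinct good $a,b$.

Fix a good $a$. Apply Lemma~\ref{lem:flat} to $G(T)=F_a(\phi(T\cup Z))$ on $P=\A\setminus\{a\}$, where $|G|\le1/4$. For good $b\ne a$,
\[
|v_{ab}|\,\PP(b\notin T)=\big|\E G(T\cup C(b)\cup\{b\})-\E G(T\cup C(b))\big|\le(2\kappa+1)/n .
\]
At most $2n$ symbols have $\PP(b\in T)>1/2$. Summing over good $b\ne a$ and using $m\ge s^3$,
\[
\sum_b v_{ab}^2\le\frac n2+\frac{4m(2\kappa+1)^2}{n^2}=O\big(m(t/s)^{4/3}\big).
\]
Lemma~\ref{lem:rank}, applied to $(v_{ab})$ on the good symbols, gives $d=\Omega((s/t)^{4/3})$ with a constant independent of $c$. This is a contradiction for small $c$.
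\end{proof}

\subsection*{A.3 Proof of Theorem~\ref{thm:binary}}

\begin{proof}
We may assume $s\ge4$. Let $n=\lfloor s/2\rfloor$. For each $a$, let $T_a$ be given by Lemma~\ref{lem:flat} for $G(T)=F_a(\phi(T))$ on $\A\setminus\{a\}$, where $|G|\le1/4$. Define
\[
M_{ab}=\E\big[F_a(\phi(T_a)+\phi(b))-F_a(\phi(T_a))\big].
\]
The contribution of coordinate $i$ depends on $b$ only through $\phi(b)_i$, so $\operatorname{rank}M\le dr$. Accuracy gives $M_{aa}\ge1/2$.

Let $b\ne a$. Taking $y=0$ in \eqref{eq:increment} shows that $|v_{ab}|\le1/2+2W$, so the increment \eqref{eq:increment} has magnitude at most $5W$ for every $y$. Since $\phi(T_a)+\phi(b)=\phi(T_a\cup\{b\})$ unless $b\in T_a$, we obtain $|M_{ab}|\le1/n+5W\,\PP(b\in T_a)$. Hence
\[
\sum_{b\ne a}M_{ab}^2\le2m/n^2+50W^2n=O(m/s^2),
\]
and Lemma~\ref{lem:rank} gives $dr=\Omega(s^2)$.
\end{proof}

\subsection*{A.4 Smoothing and Linearization}

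In Theorem~\ref{thm:tradeoff} a coordinate may take a different value on every symbol, so the matrix of increments need not have low rank. We show that it is close to a matrix of low rank once suitable random symbols have been added to the bundle.

For $Z\subseteq\A$, let $X_Z$ be the bundle of a uniformly random subset of $Z$. For $x\in\Z$, let $\|x\|_{i,Z}\in[0,1]$ be the total variation distance between the laws of $(X_Z)_i$ and $(X_Z)_i+x$. As a function of $x$ this is even, subadditive and zero at zero. It cannot increase when $Z$ grows, since that adds an independent variable to both sides.

\begin{lemma}\label{lem:smooth}
\textbf{Smoothing}. Let $P\subseteq\A$, let $1\le n\le s$ be an integer, and let $w_1,\dots,w_d\ge0$ have sum at most $w>0$. There is $Z\subseteq P$ with $|Z|\le n$ such that
\[
\sum_iw_i\|\phi(b)_i\|_{i,Z}^2\le2\beta w/n\qquad\text{for all }b\in P\setminus Z .
\]
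\end{lemma}
\begin{proof}
Let $H_i(Z)$ be the entropy of $(X_Z)_i$ in nats. It is at most $\beta$ when $|Z|\le s$. Adding $b\notin Z$ replaces the law $\nu$ of $(X_Z)_i$ by $\bar\nu=(\nu+\nu')/2$, where $\nu'$ is the translate of $\nu$ by $\phi(b)_i$. By Pinsker's inequality,
\[
H_i(Z\cup\{b\})-H_i(Z)=\tfrac12\mathrm{KL}(\nu\,\|\,\bar\nu)+\tfrac12\mathrm{KL}(\nu'\,\|\,\bar\nu)\ge\tfrac12\|\phi(b)_i\|_{i,Z}^2 .
\]
Start from $Z=\emptyset$ and add a symbol violating the conclusion for as long as one exists. Each step increases $\sum_iw_iH_i(Z)$ by more than $\beta w/n$, so there are fewer than $n$ steps.
\end{proof}

The next proof uses the Steinitz lemma in the form of Grinberg and Sevastyanov (1980): finitely many vectors of norm at most $1$ in a $k$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $k$.

\begin{lemma}\label{lem:linear}
\textbf{Linearization}. Let $\|\cdot\|:\Z\to[0,\infty)$ be even, subadditive and zero at zero, and let $(c_b)_{b\in\A}$ be integers in $[-Q,Q]$. There are $r=O(\ln 2Q)$ and vectors $\pi(b)\in\R^{r^2}$ with the following property. Whenever $f:\Z\to\R$ and $\omega_b\ge0$ satisfy
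\[
|f(x+c_b)-f(x)-f(c_b)+f(0)|\le\omega_b\|x\|\qquad\text{for all }x\in\Z,\ b\in\A,
\]
there is a linear functional $\ell$ such that
\[
|f(c_b)-f(0)-\ell(\pi(b))|\le r^2\omega_b\|c_b\|\qquad\text{for all }b\in\A.
\]
\end{lemma}
\begin{proof}
We first extract a dissociated set, as is usual in additive combinatorics. Scan the symbols in nondecreasing order of $\|c_b\|$. Keep $c_b$ unless it is a combination, with coefficients in $\{0,\pm1\}$, of the integers already kept. The kept integers $z_1,\dots,z_r$ have distinct subset sums, since an equality would express the last differing $z_j$ in terms of earlier ones. Thus $2^r\le2rQ+1$, and $r=O(\ln2Q)$.

Say $b$ has \emph{class} $k$ if $k$ integers have been kept just after $b$ is scanned. Then $c_b=\sum_{j\le k}\sigma(b)_jz_j$ for some $\sigma(b)\in\{0,\pm1\}^k$, and $\|z_j\|\le\|c_b\|$ for all $j\le k$. Let $\pi(b)\in\R^1\oplus\dots\oplus\R^r\subseteq\R^{r^2}$ equal $\sigma(b)$ in the $k$th summand and zero elsewhere. Symbols of class $0$ have $c_b=0$ and satisfy the conclusion trivially. It suffices to construct $\ell$ on each summand separately.

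Fix a class $k\ge1$. For $b$ in this class put $\xi_b=f(c_b)-f(0)$ and $\epsilon_b=r^2\omega_b\|c_b\|$. We claim that, for real numbers $(n_b)$ indexed by the class,
\begin{equation}\label{eq:relation}
\sum_bn_b\sigma(b)=0\quad\Longrightarrow\quad\Big|\sum_bn_b\xi_b\Big|\le\sum_b|n_b|\epsilon_b .
\end{equation}
Rational points are dense in the kernel of an integer matrix, so by continuity and scaling we may assume the $n_b$ are integers. Take $|n_b|$ copies of $\operatorname{sign}(n_b)\sigma(b)$ for each $b$, and order them by the Steinitz lemma for the $\ell_\infty$ norm. Map each partial sum $\zeta$ to the integer $\sum_j\zeta_jz_j$. This gives a closed walk in $\Z$. Every point $x$ of the walk satisfies
\[
\|x\|\le k^2\max_{j\le k}\|z_j\|\le r^2\|c_b\|
\]
for every $b$ in the class. A step belonging to $b$ joins two points $x$ and $x+c_b$ of the walk, so it changes $f$ by $\operatorname{sign}(n_b)\xi_b$ up to an error of at most $\epsilon_b$. The changes sum to zero, which proves \eqref{eq:relation}.

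Finally, suppose the box $\prod_b[\xi_b-\epsilon_b,\xi_b+\epsilon_b]$ were disjoint from the subspace $\{(\langle\ell,\sigma(b)\rangle)_b:\ell\in\R^k\}$. A strictly separating functional $(n_b)$ would vanish on the subspace and violate \eqref{eq:relation}. The two sets therefore meet, and a common point gives $\ell$.
\end{proof}

Note that the vectors $\pi(b)$ do not depend on $f$, so the same vectors serve every query.

\subsection*{A.5 Proof of Theorem~\ref{thm:tradeoff}}

\begin{proof}
Suppose $d\le cs^2/(W^2\beta^8)$ for a small constant $c$. Since $d,W,\beta\ge1$, it follows that $s$ is large. No implicit constant below depends on $c$. Let $n=\lfloor s/5\rfloor$, and put
\[
w_{a,i}=\sup_y|\psi_{a,i}(y)|,\qquad\bar w_i=\frac1m\sum_aw_{a,i}.
\]
Fix an absolute constant $C\ge1$ such that $4r^2\le C\beta^2$ in Lemma~\ref{lem:linear}, and let $\epsilon=1/(4C\beta^2W)$.

\medskip\noindent\textbf{Step 1: A common background}. Apply Lemma~\ref{lem:smooth} to $\A$ with weights $\bar w_i+W/d$, obtaining $Z_0$ of size at most $n$. Write $\theta_i(b)=\|\phi(b)_i\|_{i,Z_0}$. For $b\notin Z_0$,
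\begin{equation}\label{eq:common}
\sum_i\bar w_i\theta_i(b)^2\le\frac{4\beta W}{n},\qquad\sum_i\theta_i(b)^2\le\frac{4\beta d}{n}.
\end{equation}
For each coordinate $i$ and each power of two $k\le n$, apply the lemma again with all the weight on $i$. This gives $Z_{i,k}\subseteq\A\setminus Z_0$ of size at most $k$ such that
\begin{equation}\label{eq:single}
\|\phi(b)_i\|_{i,Z_{i,k}}^2\le2\beta/k\qquad\text{for }b\notin Z_0\cup Z_{i,k}.
\end{equation}
Call a symbol \emph{good} if it lies neither in $Z_0$ nor in any $Z_{i,k}$. At most $n+2nd\le m/2$ symbols are not good. From now on $a$ and $b$ range over good symbols.

\medskip\noindent\textbf{Step 2: A background for each query}. Fix $a$. For each $i$ with $\theta_i(a)>\epsilon$, let $k_i$ be the least power of two that is at least $2\beta\theta_i(a)^2/\epsilon^2$. By \eqref{eq:common},
\[
\sum_ik_i\le\frac{16\beta^2d}{\epsilon^2n}=\frac{256C^2\beta^6W^2d}{n}\le n
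\]
when $c$ is small. Let $Z_a$ be the union of these sets $Z_{i,k_i}$ and of the set of size at most $n$ given by Lemma~\ref{lem:smooth} for $P=\A\setminus(Z_0\cup\{a\})$ and weights $w_{a,i}$. Then $|Z_a|\le2n$, and $Z_a$ is disjoint from $Z_0\cup\{a\}$. Write $\theta^a_i(b)=\|\phi(b)_i\|_{i,Z_a}$. By monotonicity in $Z$,
\begin{equation}\label{eq:private}
\theta_i(a)\theta_i^a(a)\le\epsilon\ \text{ for all }i,\qquad
\sum_iw_{a,i}\theta_i^a(b)^2\le\frac{2\beta W}{n}\ \text{ for }b\notin Z_a\cup\{a\}.
\end{equation}
The first bound is immediate when $\theta_i(a)\le\epsilon$, and follows from \eqref{eq:single} otherwise.

\medskip\noindent\textbf{Step 3: Small increments}. Apply Lemma~\ref{lem:flat} on $\A\setminus(Z_0\cup Z_a\cup\{a\})$ to
\[
G(T)=\E\,\Psi_a(\phi(T)+X_{Z_0}+X_{Z_a}),
\]
where $X_{Z_0}$ and $X_{Z_a}$ are independent. Here $|G|\le W$. Draw the resulting set $T_a$ independently of both, and define
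\[
Y_a=\phi(T_a)+X_{Z_0}+X_{Z_a},\qquad J_{ab}=\E\big[\Psi_a(Y_a+\phi(b))-\Psi_a(Y_a)\big].
\]
The vector $Y_a$ is the bundle of a set of at most $4n<s$ symbols that excludes $a$. Since the decoder is separating, \eqref{eq:increment} gives
\begin{equation}\label{eq:diag}
v_{aa}+J_{aa}\ge1/2 .
\end{equation}
We always have $|J_{ab}|\le2W$. For $b\notin Z_a\cup\{a\}$, Lemma~\ref{lem:flat} gives $|J_{ab}|\le4W/n+2W\,\PP(b\in T_a)$. As $m\ge s^3$,
\begin{equation}\label{eq:J}
\sum_{b\ne a}J_{ab}^2=O(mW^2/s^2+sW^2)=O(mW^2/s^2).
\end{equation}

Next consider the linear part. Let $\gamma=\sum_i\gamma_{a,i}$. If $a\notin S$ and $|S|<s$, the scores of $S$ and $S\cup\{a\}$ show that
\[
\tfrac34-W-\gamma-v_{aa}\le\sum_{b\in S}v_{ab}\le\tfrac14+W-\gamma .
\]
This interval contains $0$, by taking $S=\emptyset$, and has length less than $V_a:=v_{aa}+2W$. Hence the $s-1$ largest positive entries $v_{ab}$ with $b\ne a$ sum to at most $V_a$, and any other positive entry is at most $V_a/(s-1)$. The same holds for the magnitudes of the negative entries. Therefore
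\begin{equation}\label{eq:v}
\sum_{b\ne a}v_{ab}^2\le2V_a^2+mV_a^2/(s-1)^2=O(mV_a^2/s^2).
\end{equation}

\medskip\noindent\textbf{Step 4: A matrix of low rank}. For each $i$, let $\pi_i(b)$ be the vectors of Lemma~\ref{lem:linear} for the integers $\phi(b)_i$ and the function $\|\cdot\|_{i,Z_0}$. Fix $a$ and $i$, and let $f(x)=\E\,\psi_{a,i}((Y_a)_i+x)$. The second difference $f(x+y)-f(x)-f(y)+f(0)$ is the integral of $\psi_{a,i}$ against the convolution of three measures: the law of $\phi(T_a)_i$, the change in the law of $(X_{Z_0})_i$ under translation by $x$, and the change in the law of $(X_{Z_a})_i$ under translation by $y$. Their $\ell_1$ norms are $1$, $2\|x\|_{i,Z_0}$ and $2\|y\|_{i,Z_a}$. Lemma~\ref{lem:linear} thus applies with $\omega_b=4w_{a,i}\theta_i^a(b)$, and yields a functional $\ell_{a,i}$. Define
\[
M_{ab}=v_{ab}+\sum_i\ell_{a,i}(\pi_i(b)).
\]
Then $\operatorname{rank}M=O(d\beta^2)$, and $M_{ab}=v_{ab}+J_{ab}+e_{ab}$ with
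\begin{equation}\label{eq:e}
|e_{ab}|\le C\beta^2\sum_iw_{a,i}\,\theta_i(b)\,\theta_i^a(b).
\end{equation}

\medskip\noindent\textbf{Step 5: The error of linearization}. By \eqref{eq:private} and \eqref{eq:e}, $|e_{aa}|\le C\beta^2W\epsilon=1/4$. With \eqref{eq:diag} this gives $M_{aa}\ge1/4$, and consequently
\begin{equation}\label{eq:V}
V_a\le M_{aa}+4W+\tfrac14=O(WM_{aa}).
\end{equation}
For $b\notin Z_a\cup\{a\}$, the Cauchy--Schwarz inequality and \eqref{eq:private} give
\[
e_{ab}^2\le C^2\beta^4\cdot\frac{2\beta W}{n}\sum_iw_{a,i}\theta_i(b)^2 .
\]
For fixed $b$, the right side sums over $a$ to $O(m\beta^6W^2/s^2)$, by \eqref{eq:common}. Each row has at most $2n$ entries with $b\in Z_a$, and these satisfy $|e_{ab}|\le C\beta^2W$. Using $m\ge s^3$ again,
\[
\sum_a\sum_{b\ne a}e_{ab}^2=O(m^2\beta^6W^2/s^2).
\]
Together with \eqref{eq:J}, \eqref{eq:v}, \eqref{eq:V} and $M_{aa}\ge1/4$, this yields
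\[
\sum_a\sum_{b\ne a}(M_{ab}/M_{aa})^2=O(m^2\beta^6W^2/s^2).
\]
There are at least $m/2$ good symbols, so Lemma~\ref{lem:rank} gives $\operatorname{rank}M=\Omega(s^2/(\beta^6W^2))$. Hence $d=\Omega(s^2/(\beta^8W^2))$, which contradicts our assumption when $c$ is small.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. \emph{Combinatorics, Probability and Computing}, 18.
\item Bangachev, K., Bresler, G., Kogan, J., \& Polyanskiy, Y. (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
\item Berinde, R., Gilbert, A., Indyk, P., Karloff, H., \& Strauss, M. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery. In \emph{Allerton Conference on Communication, Control, and Computing}.
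\item Buhrman, H., Miltersen, P. B., Radhakrishnan, J., \& Venkatesh, S. (2002). Are bitvectors optimal? \emph{SIAM Journal on Computing}, 31.
\item Cand\`es, E., \& Tao, T. (2005). Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51.
\item Clarkson, K. L., Ubaru, S., \& Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.
\item Cohen, E., Nelson, J., Sarl\'os, T., Singhal, M., \& Stemmer, U. (2024). One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. arXiv:2411.06370.
\item Deng, Z., \& Raviv, N. (2025). Efficient vector symbolic architectures from histogram recovery. arXiv:2511.01838.
\item D'yachkov, A. G., \& Rykov, V. V. (1982). Bounds on the length of disjunctive codes. \emph{Problems of Information Transmission}, 18.
\item Eppstein, D., \& Goodrich, M. T. (2011). Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. \emph{IEEE Transactions on Knowledge and Data Engineering}, 23.
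\item Garg, N., Kleinberg, J., \& Peng, K. (2026). How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
\item Grinberg, V. S., \& Sevastyanov, S. V. (1980). Value of the Steinitz constant. \emph{Functional Analysis and Its Applications}, 14.
\item Kanerva, P. (2009). Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors. \emph{Cognitive Computation}, 1.
\item Kautz, W., \& Singleton, R. (1964). Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory}, 10.
\item Nelson, J., Nguyen, H. L., \& Woodruff, D. P. (2014). On deterministic sketching and streaming for sparse recovery and norm estimation. \emph{Linear Algebra and Its Applications}, 441. arXiv:1206.5725.
\item Rabin, M. O. (1980). Probabilistic algorithms in finite fields. \emph{SIAM Journal on Computing}, 9.
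\item Raviv, N. (2024). Linear codes for hyperdimensional computing. arXiv:2403.03278.
\item Thomas, A., Dasgupta, S., \& Rosing, T. (2021). A theoretical perspective on hyperdimensional computing. \emph{Journal of Artificial Intelligence Research}, 72. arXiv:2010.07426.
\end{list}
\endgroup

\end{document}
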